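# Idle Resources in Censored Semi-Bandits: Quadratic and Exponential Separations from Multiple-Play Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored Semi-Bandits (CSB) with an identical threshold have been solved by declaring them regret equivalent to Multiple-Play Multi-Armed Bandits (MP-MAB) and importing the MP-MAB lower bound. A CSB learner, however, may leave resources idle and so observe more arms at once. We determine how much this option can be worth. With independent arms it does not change the optimal coefficient of $\log T$. With dependent arms it can change it enormously. When the resources protect one arm, the coefficient can fall from $\Theta(1/\Delta)$ to $\Theta(1/\sqrt\Delta)$, where $\Delta$ is the smallest gap, and no instance gains more than a square root. When they protect all but two of $K$ arms, it can fall from $\Theta(1/\Delta)=\Theta(3^{K/4})$ to $O(K^3)$. A general bound shows that this separation is the largest possible up to a logarithmic factor in the exponent. One algorithm attains these rates without knowing the threshold or the loss distribution.

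## 1 Introduction

A police department has enough officers to deter crime at $M$ of $K$ locations. It learns only from the unguarded locations, because a prevented crime leaves no record. Should it ever keep an officer at the station? It seems not. Moving the officer between two similar locations also uncovers a location and costs only the small difference between their crime rates, whereas an idle officer costs a whole crime rate.

Verma et al. (2019) introduced CSB to model such problems. For an identical threshold, they state that CSB is regret equivalent to MP-MAB with $K-M$ plays (their Proposition 1). They transfer the lower bound of Anantharam et al. (1987) and conclude that their algorithm is asymptotically optimal. The extended version (Verma et al., 2021) keeps the equivalence and the lower bound. The argument covers only policies that leave exactly $K-M$ arms unprotected in every round.

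Whether this restriction matters depends on the joint law of the losses. The CSB protocol places no condition on dependence across arms, although some proofs of Verma et al. use independence. We confirm that the restriction is harmless for independent arms. For dependent arms, as when the same offenders choose among several locations, the equivalence fails.

Let $C_{\rm CSB}$ and $C_{\rm MP}$ be the optimal coefficients of $\log T$ for the two problems on the same instance, and let $C=\max\{1,C_{\rm CSB}\}$. Our results are as follows, with $c$ an absolute constant.

| Case | Bound for every instance | Example |
|---|---|---|
| Independent arms | $C_{\rm MP}=C_{\rm CSB}$ | |
| $M=K-1$ | $C_{\rm MP}\le4C_{\rm CSB}$ | |
| $M=1$ | $C_{\rm MP}\le cC^2$ | $C_{\rm MP}=\Theta(C^2)$ with $C\to\infty$ |
| Any $M$ | $C_{\rm MP}\le(cM^3C^2\log 2C)^M$ | $M=K-2$, $C=O(K^3)$, $C_{\rm MP}\ge3^{K/4}$ |

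In both examples, every consistent MP-MAB policy pays a constant fraction of the classical lower bound, even if it exploits dependence. The improvement is therefore due to idle resources.

**Related Work:** Dependence between arms is known to affect learning. Degenne and Perchet (2016) and Perrault et al. (2020) give covariance-dependent regret bounds for semi-bandits with a fixed action set. Closest to our question, Saad et al. (2023) show that simultaneous queries speed up best-arm identification. Their bound for bounded rewards retains a term of order $1/\Delta$ in the number of queries. Since an idle round has constant regret, such comparisons alone would not beat the classical rate here. Seldin et al. (2014) and Yun et al. (2018) study paid observations, but not the value of observing dependent arms jointly. We know of no earlier separation between CSB and MP-MAB.

We describe optimal regret by the program of Graves and Lai (1997). The algorithm attaining it follows the estimate, test and commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023), with the linear threshold search of Verma et al. (2021). These tools are not new. Our contribution is Theorems 1–4. The first example uses the familiar invisibility of parity to proper marginals, and is related to the gap between almost $k$-wise and $k$-wise independence (Alon et al., 2003). The second uses a hypermetric inequality (Deza and Laurent, 1997).

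## 2 Problem Setting

There are $K$ arms, $Q$ units of resource and a common threshold $\theta_c\in(0,1]$. Let $M=\lfloor Q/\theta_c\rfloor$ and $m=K-M$, and assume $1\le M<K$. Losses follow an unknown law $\nu$ on $\{0,1\}^K$ with means $\mu_i$.

> **CSB protocol.** In each round $t=1,\dots,T$:
> 1. **Environment** draws $X_t\sim\nu$ independently of the past.
> 2. **Learner** chooses $a_t\in[0,1]^K$ with $\sum_i a_{t,i}\le Q$.
> 3. **Feedback and Loss:** The learner sees $X_{t,i}\mathbf 1\{a_{t,i}<\theta_c\}$ for every $i$ and pays their sum.

An allocation matters only through its *exposed set* $L=\{i:a_i<\theta_c\}$. CSB permits the family $\mathcal L_{\rm CSB}=\{L:|L|\ge m\}$. MP-MAB permits $\mathcal L_{\rm MP}=\{L:|L|=m\}$. We write $\nu_L$ for the marginal of $\nu$ on $L$.

For the analysis, sort the means increasingly and put $L^\star=[m]$, $\mu^\star=\mu_m$, and $\Delta_i=\mu_i-\mu^\star$ for $i>m$. The regret of exposing $L$ is

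$$
\nabla_L=\sum_{i\in L}\mu_i-\sum_{i\in L^\star}\mu_i\ \ge\ \sum_{i\in L,\ i>m}\Delta_i+(|L|-m)\mu^\star. \tag{1}
$$

The cumulative regret is $\mathcal R_T=\sum_t\nabla_{L_t}$. Policies may know $T$. A policy is *consistent* if $\mathbb E[\mathcal R_T]=o(T^a)$ for every $a>0$ and every law $\nu$. We evaluate policies on instances with $0<\mu_m<\mu_{m+1}$, and all statements below concern such instances.

## 3 Optimal Regret with an Identical Threshold

### 3.1 Comparison with Multiple-Play Multi-Armed Bandits

**Definition 1.** A law $\nu'$ is an *alternative* to $\nu$ if $\nu'_{L^\star}=\nu_{L^\star}$ and $\mu'_i\le\mu^\star$ for some $i>m$. A *design* on a family $\mathcal L$ is a vector $\alpha\in[0,\infty)^{\mathcal L}$, and its *cost* is $\sum_L\alpha_L\nabla_L$. It is *valid* if every alternative satisfies

$$
I_\alpha(\nu'):=\sum_L\alpha_L\,\mathrm{KL}(\nu_L\|\nu'_L)\ge1,
$$

where $0\cdot\infty=0$. We let $C_{\rm CSB}$ and $C_{\rm MP}$ be the infimal costs of valid designs on the two families.

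**Lemma 1 (Lower bound).** *Every consistent CSB policy, even one that knows $\theta_c$, has $\liminf_T\mathbb E[\mathcal R_T]/\log T\ge C_{\rm CSB}$. The same holds for MP-MAB with $C_{\rm MP}$.*

The classical MP-MAB coefficient is

$$
B=\sum_{i>m}\frac{\Delta_i}{d(\mu_i,\mu^\star)},
$$

where $d$ is the Bernoulli KL divergence. Verma et al. write the arguments of $d$ in the opposite order, which changes only constant factors in our two examples.

**Proposition 1.** *Always $C_{\rm CSB}\le C_{\rm MP}\le B$. For independent arms the three are equal. If $m=1$, then $B\le4C_{\rm CSB}$.*

A large separation thus needs dependent arms and at least two plays.

### 3.2 Algorithm: CSB-IR

The algorithm CSB-IR (Idle Resources) estimates the cheapest valid design, plays it, and tests the outcome. For an $m$-set $S$, let $\mathcal A_S$ consist of the laws $\nu'$ with $\mu'_i\le\mu'_j$ for some $i\notin S$ and $j\in S$. For a tuple $p=(p_L)$ of laws, define

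$$
\Phi_S(\alpha,p)=\inf_{\nu'\in\mathcal A_S}\sum_L\alpha_L\,\mathrm{KL}(p_L\|\nu'_L).
$$

Let $n_T=\lceil\sqrt{\log T}\rceil$. Let $b_T\to\infty$ be the slowly growing sequence fixed in Appendix A.3, which does not depend on $\nu$.

> **CSB-IR**, for a given $M$ and family $\mathcal L$
>
> **Estimation Phase.** Expose every $L\in\mathcal L$ for $n_T$ rounds, obtaining empirical laws $\hat p$. Let $S$ be the $m$ arms with the smallest empirical means.
>
> **Testing Phase.** Choose $\alpha$ of least empirical cost subject to $\|\alpha\|_1\le b_T$ and $\Phi_S(\alpha,\hat p)\ge1+2/b_T$. Expose each $L$ for $N_L=\lceil\alpha_L\log T\rceil+n_T$ fresh rounds, obtaining $\tilde p$.
>
> **Regret Minimization Phase.** If $\Phi_S(N,\tilde p)\ge(1+1/b_T)\log T$, expose $S$ from now on. Otherwise, or if no $\alpha$ was feasible, run UCB with the $m$-sets as separate arms.

When $\theta_c$ is unknown, a guess $M'\in[K]$ gives $\min\{1,Q/M'\}$ to each arm it tries to protect. A guess is discarded whenever such an arm shows a loss. We first try every guess on every arm for $n_T$ rounds. We then run CSB-IR with the largest surviving guess, restarting if it is discarded. The guess $M'=K$ simply protects all arms.

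#### 3.2.1 Regret Upper Bound

**Proposition 2.** *Without knowing $\nu$ or $\theta_c$, CSB-IR is consistent and satisfies $\mathbb E[\mathcal R_T]=(C_{\rm CSB}+o(1))\log T$. Run on $\mathcal L_{\rm MP}$, it is a consistent MP-MAB policy attaining $C_{\rm MP}$.*

## 4 Resources for a Single Arm

Let $M=1$ and $\Delta=\Delta_K$. The learner can explore by protecting a wrong arm or by protecting none.

**Theorem 1.** *There are instances with $M=1$, arbitrarily small $\Delta$, $K=\Theta(\log(1/\Delta))$ and all means tending to $2/3$, for which*

$$
\frac1{13\Delta}\le C_{\rm MP}\le B\le\frac1{2\Delta},\qquad C_{\rm CSB}\le\frac{164}{\sqrt\Delta}.
$$

In these instances the total number of losses in a round is always odd, which the learner is not told. An alternative must violate this parity. If it does so rarely, it disturbs rare outcomes that are visible when a wrong arm is protected. To hide that disturbance, it must violate parity with probability of order $\sqrt\Delta$, which idle rounds detect.

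Both kinds of exploration are needed. Idle rounds alone also cost $\Omega(1/\Delta)$, by (1) and inequality (2) in the appendix. The next result shows that no instance offers a larger gain.

**Theorem 2.** *There is an absolute constant $c$ such that every instance with $M=1$, for any $K$, satisfies $C_{\rm MP}\le c\max\{1,C_{\rm CSB}\}^2$.*

**Corollary 1.** *On the instances of Theorem 1, the optimal coefficient of $\log T$ is $\Theta(1/\sqrt\Delta)$ for CSB and $\Theta(1/\Delta)$ for MP-MAB.*

## 5 Resources for Many Arms

With many protected arms, the gaps can lie on many scales and the gain can compound.

**Theorem 3.** *For every $n\ge2$ there is an instance with $K=4n+2$, $m=2$, all means in $[2/3,3/4]$ and smallest gap $\Delta=3^{1-n}/100$, for which*

$$
\frac1{8\Delta}\le C_{\rm MP}\le B\le\frac5\Delta,\qquad C_{\rm CSB}=O(K^3)=O\big(\log^3(1/\Delta)\big).
$$

The arms form a chain of $n$ levels. An alternative that escapes the pairwise tests at one level must create a discrepancy about three times larger at the next. Gaps grow at the same rate, so every level is equally cheap to test. At the last level the discrepancy is a constant. It can still be hidden from every pair of arms, but not from one particular set of five.

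**Theorem 4.** *There is an absolute constant $c$ such that every instance satisfies*

$$
C_{\rm MP}\le\big(cM^3C^2\log 2C\big)^M,\qquad C=\max\{1,C_{\rm CSB}\}.
$$

For fixed $M$, the two problems are therefore polynomially equivalent, uniformly in $K$. Also, $C_{\rm CSB}=K^{O(1)}$ implies $C_{\rm MP}\le e^{O(K\log K)}$, while Theorem 3 attains $e^{\Omega(K)}$.

## 6 Conclusion and Future Extensions

Reducing CSB to MP-MAB loses nothing asymptotically when arms are independent. With dependent arms, the worst-case loss is exactly quadratic for one protected arm and is exponential in general.

Several questions remain. For fixed $M\ge2$, we have not determined whether the degree $2M$ in Theorem 4 is sharp. Our statements are asymptotic in $T$ with unoptimized constants, and CSB-IR enumerates all exposed sets. An efficient algorithm with finite-time guarantees would show whether idle resources help at practical horizons.

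---

# Supplementary Material

## A Proofs related to Section 3

To *thin* arm $i$ to mean $x\in(0,\mu_i)$, keep each of its losses independently with probability $x/\mu_i$. For $i>m$, thinning to $\mu^\star$ gives an alternative $\nu^{(i)}$. Outcomes with $X_i=1$ have their mass multiplied by $\mu^\star/\mu_i$, and no other outcome loses mass. Hence

$$
\mathrm{KL}(\nu_L\|\nu^{(i)}_L)\le\mathbf 1\{i\in L\}\,\mu_i\log(\mu_i/\mu^\star). \tag{2}
$$

The *swap set* $[m-1]\cup\{i\}$ of arm $i$ has regret $\Delta_i$.

### A.1 Proof of Lemma 1

Let $n_L$ count the rounds exposing $L$. Suppose the liminf is finite. Pass to a subsequence attaining it along which $\mathbb E[n_L]/\log T\to\alpha_L$ for every $L\ne L^\star$. Set $\alpha_{L^\star}=0$. It suffices to show that $\alpha$ is valid.

First take an alternative with $\nu\ll\nu'$ and $\mu'_i<\mu^\star$. The change-of-measure inequality (Garivier et al., 2019) states that

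$$
\sum_L\mathbb E_\nu[n_L]\,\mathrm{KL}(\nu_L\|\nu'_L)\ge d(\mathbb E_\nu Z,\mathbb E_{\nu'}Z)
$$

for every $[0,1]$-valued function $Z$ of the history. Take $Z=n_{L^\star}/T$. Consistency gives $\mathbb E_\nu Z\to1$ and $\mathbb E_{\nu'}Z\le T^{-1+o(1)}$, so $I_\alpha(\nu')\ge1$.

Given any alternative with $\mu_i'\le\mu^\star$, mix into it, with weight $\eta$, the law $\nu$ with arm $i$ thinned to $\mu^\star/2$. The mixture is of the preceding kind, and each divergence grows by at most $-\log(1-\eta)$. Let $\eta\to0$. ∎

### A.2 Proof of Proposition 1

The first inequality follows from $\mathcal L_{\rm MP}\subset\mathcal L_{\rm CSB}$. Write $d_i=d(\mu_i,\mu^\star)$. By data processing, weight $1/d_i$ on the swap set of each $i>m$ is valid, and it costs $B$.

For independent arms, validity against $\nu^{(i)}$ forces $\sum_{L\ni i}\alpha_L\ge1/d_i$. By (1), the cost is at least $B$.

If $m=1$ and $|L|\ge2$, then $\nabla_L\ge\frac12\sum_{i\in L}\mu_i$. Together with (2), this shows that every valid design costs at least

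$$
\sum_{i>1}\min\Big\{\frac{\Delta_i}{d_i},\ \frac1{2\log(\mu_i/\mu^\star)}\Big\}.
$$

Since $\log x\ge2(x-1)/(x+1)$ for $x\ge1$, we have $d_i\ge\mu_i\log(\mu_i/\mu^\star)-\Delta_i\ge\frac12\Delta_i\log(\mu_i/\mu^\star)$. The sum is therefore at least $B/4$. ∎

### A.3 Proof of Proposition 2

Constants in this proof may depend on the instance.

**Parameters.** The function $\Phi_S$ is lower semicontinuous, being the infimum of a jointly lower semicontinuous function over a compact set. Mixing with the uniform law preserves $\mathcal A_S$, so the infimum can be restricted to laws of full support. It is then an infimum of finite continuous functions, and hence also upper semicontinuous. By compactness and homogeneity, there is a positive increasing function $\omega$, depending only on $K$, with $\omega(0+)=0$ and

$$
|\Phi_S(\alpha,p)-\Phi_S(\alpha,p')|\le\|\alpha\|_1\,\omega\big(\max_L\mathrm{TV}(p_L,p'_L)\big).
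$$

Set $\delta=n_T^{-1/4}$ and $b_T=\min\{\delta^{-1/2},\omega(2\delta)^{-1/2}\}$.

**Consistency.** Assume for now that $M$ is known. If $S$ is suboptimal, then $\nu\in\mathcal A_S$. Committing to $S$ then requires $\sum_LN_L\mathrm{KL}(\tilde p_L\|\nu_L)\ge(1+1/b_T)\log T$. By the method of types, conditionally on the first phase this has probability at most

$$
T^{-1-1/b_T}\prod_L(N_L+1)^{2^K}=O(1/T).
$$

The first two phases last $O(b_T\log T)$ rounds, and UCB has regret $O(\log T)$. So the regret is $O(b_T\log T)$ for every law.

**Leading constant.** Fix a valid design $\alpha^0$ and $\varepsilon\in(0,1)$. Adding enough weight to $L^\star$, which is free, makes $\Phi_{L^\star}(\alpha^0,(\nu_L))\ge1-\varepsilon$. Otherwise, as that weight grows, a limit point of the minimizers would be an alternative with $I_{\alpha^0}\le1-\varepsilon$. Multiply the resulting design by $(1+\varepsilon)/(1-\varepsilon)$ and call it $\alpha^1$.

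With probability $1-e^{-\Omega(\sqrt{n_T})}=1-o(1/b_T)$, all empirical laws are within $\delta$ of the truth. On this event, for large $T$, we have $S=L^\star$ and $\alpha^1$ is feasible. The chosen design thus costs at most $\mathrm{cost}(\alpha^1)+O(b_T\delta)$. The test passes, because $b_T\omega(2\delta)\le1/b_T$. The complementary event contributes $o(\log T)$ regret. Letting $\varepsilon\to0$ and optimizing over $\alpha^0$ gives the upper bound. Lemma 1 gives equality.

**Unknown threshold.** The initial trials cost $o(\log T)$, and the true $M$ is never discarded. If all means vanish, there is no regret. Otherwise, a guess $M'>M$ protects nothing and survives the trials with probability at most $(1-\mu_K)^{n_T}=o(1/b_T)$.

While such a guess is in use, the arms given no resource supply correct samples. So, in expectation, only $O(b_T\log T)$ rounds are suboptimal for the problem with $M'$ protected arms. Every other round tries to protect an arm of mean $\mu_K$, and discards the guess with probability $\mu_K$. Wrong guesses therefore contribute $o(\log T)$ in total. ∎

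## B Proofs related to Section 4

**Lemma 2.** *Let $p,q$ be laws on a finite set.*

*(a) If a set of points has $p$-mass at most $R$ and $\sum|p-q|\ge e>0$ over it, then $\mathrm{KL}(p\|q)\ge e^2/(4R+2e)$.*

*(b) $\mathrm{KL}(p\|q)\le\sum(p-q)^2/q$.*

*(c) If $q\ge\zeta p$ with $0<\zeta\le1/2$, then $\mathrm{KL}(p\|q)\le2\log(1/\zeta)\,\mathrm{TV}(p,q)$.*

*Proof.* For (a), combine $\mathrm{KL}(p\|q)\ge\sum(\sqrt p-\sqrt q)^2$ with Cauchy–Schwarz and $(\sqrt p+\sqrt q)^2\le4p+2|p-q|$. The resulting bound is increasing and convex in $e$. For (b), use $\log x\le x-1$. For (c), drop the points with $q>p$ and use $-\log y\le(1-y)\log(1/\zeta)/(1-\zeta)$ on $[\zeta,1]$. ∎

Theorem 2 refines Theorem 4 and is proved in Appendix C.3.

### B.1 Proof of Theorem 1

**The instance.** Take $n$ large, $m=3n$, $h=2n$ and $K=m+1$. Write an outcome as $(z,x)\in\{0,1\}^m\times\{0,1\}$, and call $|z|=\sum_jz_j$ its level. Under $\nu$ we have $x=g(z):=\mathbf 1\{|z|\text{ is even}\}$. Define

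$$
V=\sum_{u\le h}\binom mu,\qquad N=\sum_{u\le h}(-1)^u\binom mu=\binom{m-1}h,\qquad H=\frac VN,\qquad\Delta=H^{-2}.
$$

Hoeffding's inequality gives $\frac12e^{m/18}\le H\le2^m$, so $K=\Theta(\log(1/\Delta))$.

Give each $z$ with $|z|\le h$ a background mass $2\Delta/N$. These masses total $R=2/H$. Spread a fraction $w$ of the remaining mass uniformly on level $h$, and the rest uniformly on level $h+1$.

The first $m$ arms have a common mean $\mu^\star=2/3+o(1)$, and $\mu_K=w+o(1)$, uniformly in $w$. By continuity, some $w\in[1/2,3/4]$ gives $\mu_K-\mu^\star=\Delta$. Pinsker's inequality gives $B\le1/(2\Delta)$. The $m$-sets other than $L^\star$ are $[K]\setminus\{j\}$ for $j\le m$, each with regret $\Delta$. Write their observations as $(y,x)$, where $y$ is $z$ with coordinate $j$ deleted.

**Lower bound for MP-MAB.** For every $z$ with $|z|\le h$, move mass $\Delta/N$ from $(z,g(z))$ to $(z,1-g(z))$. This preserves the law of $z$ and lowers $\mu_K$ by exactly $\Delta$, so it gives an alternative.

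The two extensions of any $y$ have opposite parities. Their changes therefore cancel when $|y|<h$, and nothing changes when $|y|>h$. For each of the $N$ vectors with $|y|=h$, mass $\Delta/N$ moves from $(y,1)$ to $(y,0)$.

These $N$ points $(y,1)$ have equal masses, with total at least $(1-R)w(m-h)/m\ge(1-R)/6$. The corresponding points $(y,0)$ have equal masses, with total $(1-R)(1-w)(h+1)/m\ge(1-R)/6$. By Lemma 2(b), every $m$-set has divergence at most

$$
\frac{2\Delta^2}{(1-R)/6-\Delta}\le13\Delta^2.
$$

Hence $C_{\rm MP}\ge1/(13\Delta)$.

**Upper bound for CSB.** Put weight $80R/(m\Delta^2)$ on each $[K]\setminus\{j\}$ with $j\le m$, and weight $4H$ on $[K]$. The cost is at most $80R/\Delta+4H=164H$. We show that this design is valid.

Let $\nu'$ be an alternative and set $\psi(z)=\nu'(z,1-g(z))\ge0$. The law of $z$ is unchanged, so $\psi$ vanishes above level $h+1$ and $\sum_z(-1)^{|z|}\psi(z)\ge\Delta$. Let $\psi_u$ be the average of $\psi$ on level $u$. Dropping the nonpositive contribution of level $h+1$ and using Pascal's rule gives

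$$
\Delta\le\sum_{u\le h}(-1)^u\binom mu\psi_u\le N\psi_h+e,\qquad e:=\sum_{u<h}\binom{m-1}u|\psi_u-\psi_{u+1}|. \tag{3}
$$

*Case $e\ge\Delta/4$.* On $[K]\setminus\{j\}$, consider the points $(y,0)$ with $|y|<h$. They carry only background mass, so their $\nu$-mass is at most $R$. Each changes by the difference between the values of $\psi$ at the two extensions of $y$. Let $e_j$ be the sum of the absolute changes. Averaging over the edges between consecutive levels gives $\frac1m\sum_je_j\ge e$. By Lemma 2(a) and convexity, the average divergence over $j$ is at least

$$
\frac{(\Delta/4)^2}{4R+\Delta/2}\ge\frac{\Delta^2}{80R}.
$$

Thus $I_\alpha(\nu')\ge1$.

*Case $e<\Delta/4$.* We have $\binom{m-1}u\ge N$ for $n\le u\le2n$. On these levels, (3) gives $\psi_u\ge\psi_h-e/N\ge\Delta/(2N)$. For large $n$ these levels contain at least $V/2$ points. So $\nu'$ puts mass at least $\Delta H/4=1/(4H)$ outside the support of $\nu$. Therefore $\mathrm{KL}(\nu\|\nu')\ge-\log\nu'(\operatorname{supp}\nu)\ge1/(4H)$, and again $I_\alpha(\nu')\ge1$. ∎

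## C Proofs related to Section 5

### C.1 Proof of Theorem 3

**The instance.** Arms $1$ and $2$ will form $L^\star$. The set $W$ of the other $4n$ arms consists of:

- a reference arm $r$;
- a pair $A_0=\{a,b\}$;
- triples $A_1,\dots,A_{n-1}$;
- link arms $t_1,\dots,t_n$.

Put $c_k=3^{k-1}\Delta$, so that $c_1=\Delta$ and $c_n=1/100$.

Two outcomes have probability $\pi=(1-\Delta)/3$ each. In one, every arm except arm $1$ has a loss. In the other, every arm except arm $2$ has a loss. All remaining outcomes have $X_1=X_2=1$, and we name each by the set $U\subseteq W$ of arms with a loss:

| $U$ | Probability of each |
|---|---|
| $W\setminus\{a\}$ and $W\setminus\{b\}$ | $\Delta$ |
| $\{t_1,a,b\}$ | $2\Delta$ |
| $\{t_k\}\cup P$ and $\{t_{k+1}\}\cup P$, for $1\le k<n$, $P\subset A_k$, $\lvert P\rvert=2$ | $c_k$ |
| $\{t_n\}$ | $c_n$ |
| $\emptyset$ | the remainder, $1-2\pi-4c_n-\Delta>1/4$ |

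Then $\mu_1=\mu_2=\mu^\star=1-\pi$ and $\mu_r=2\pi+2\Delta=\mu^\star+\Delta$. Assign level $1$ to $r,a,b$. For $k\ge1$, assign level $k$ to $t_k$ and to the arms of $A_k$. The table shows that an arm $v\ne r$ of level $k$ satisfies

$$
c_k\le\mu_v-\mu_r\le5c_k. \tag{4}
$$

So all means lie in $[2/3,3/4]$, and Pinsker's inequality gives $B\le\sum_v1/(2\Delta_v)\le5/\Delta$.

**Lower bound for MP-MAB.** Write $[U]$ for the unit mass at $U$. With $P$ ranging over the pairs in $A_k$, define the signed measures

$$
\begin{aligned}
f_0&=\Delta\big([W\setminus A_0]-[W\setminus\{a\}]-[W\setminus\{b\}]+[\{t_1,a\}]+[\{t_1,b\}]-[\{t_1,a,b\}]\big),\\
f_k&=c_k\Big(2[\{t_k\}\cup A_k]+2\sum_{v\in A_k}[\{t_{k+1},v\}]-\sum_P\big([\{t_k\}\cup P]+[\{t_{k+1}\}\cup P]\big)-2[\emptyset]\Big),\quad1\le k<n,\\
f_n&=c_n\big([\emptyset]-[\{t_n\}]\big).
\end{aligned}
$$

Each has total mass zero, and their sum adds $\Delta$ at $\emptyset$. Comparison with the table shows that $\nu'=\nu+\sum_kf_k$ is a probability law. It has the same marginal on $\{1,2\}$ as $\nu$.

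For $J\subset W$ with $|J|\in\{1,2\}$, the mass added to the event $\{U\supseteq J\}$ is as follows.

- The measure $f_0$ adds $0$ for $J=\{t_1\}$, and $-\Delta$ otherwise.
- For $1\le k<n$, the measure $f_k$ adds $-c_k$ for $J=\{t_k\}$, $3c_k$ for $J=\{t_{k+1}\}$, and $0$ otherwise.
- The measure $f_n$ adds $-c_n$ for $J=\{t_n\}$, and $0$ otherwise.

The total is $-\Delta$ for every such $J$. In particular $\mu'_r=\mu^\star$, so $\nu'$ is an alternative.

On a pair within $W$, the only change is that mass $\Delta$ moves from $(1,1)$ to $(0,0)$. On a pair $(j,v)$ with $j\in\{1,2\}$ and $v\in W$, it moves from $(1,1)$ to $(1,0)$. All affected points have $\nu'$-mass at least $1/4$. By Lemma 2(b), every pair has divergence at most $8\Delta^2$. Every pair other than $L^\star$ has regret at least $\Delta$, so $C_{\rm MP}\ge1/(8\Delta)$.

**A design for CSB.** All implicit constants below are absolute. Let $\varepsilon=\varepsilon_0/n$ for a small absolute constant $\varepsilon_0$. The level of a pair is the largest level among its members in $W$. Call a pair *tested* if it is one of the following:

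- a pair in $W$ whose members' levels differ by at most one;
- a pair in $W$ containing $r$;
- a pair $\{j,v\}$ with $j\in\{1,2\}$ and $v\in\{r,a,b\}$.

There are $O(n)$ tested pairs. Give a tested pair of level $k$ the weight $26/(\varepsilon^2c_k)$. Its regret is at most $12c_k$ by (4). Also give weight $7200$ to the five-arm set $\{r,t_n\}\cup A_{n-1}$. The total cost is $O(n^3)$.

Suppose that some alternative $\nu'$ has $I_\alpha(\nu')<1$, and write $D[f]=\mathbb E_{\nu'}f-\mathbb E_\nu f$. For a tested pair $\{u,v\}\subset W$ of level $k$, the table gives $\mathbb E_\nu[X_u(1-X_v)]\le6c_k$. Lemma 2(a) therefore implies, for either ordering of the pair,

$$
|D[X_u(1-X_v)]|\le\varepsilon c_k. \tag{5}
$$

In the same way, since these events have $\nu$-probability zero,

$$
\nu'(X_j=X_v=0)\le\varepsilon\Delta\qquad(j\in\{1,2\},\ v\in\{r,a,b\}). \tag{6}
$$

By (4) and (5), $\mu'_v\ge\mu'_r$ for all $v\in W$. As $\nu'$ is an alternative, it follows that $D[X_r]\le-\Delta$.

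**Starting the chain.** For $v\in W\setminus\{r\}$, put $Y_v=X_v(1-X_r)$. If $v$ has level $k$, then $|D[Y_v]|\le\varepsilon c_k$. Moreover,

$$
Y_uY_v=X_u(1-X_r)-X_u(1-X_v)+X_uX_r(1-X_v).
$$

If $v\notin\{a,b\}$, the last term lies between $0$ and $X_r(1-X_v)$, which vanishes under $\nu$. Hence every tested pair of level $k$ in $W\setminus\{r\}$, other than $\{a,b\}$, satisfies

$$
|D[Y_uY_v]|\le3\varepsilon c_k. \tag{7}
$$

For the exceptional pair, write $Y_aY_b=X_aX_b-X_aX_bX_r$ and

$$
X_aX_b=X_r+X_a(1-X_r)-X_r(1-X_a)-X_a(1-X_b).
$$

By (5), $D[X_aX_b]\le-\Delta+3\varepsilon\Delta$. Also $\mathbb E_\nu[X_aX_bX_r]=2\pi$. The event $X_1X_2=0$ has probability $2\pi$ under $\nu'$, so (6) gives $\mathbb E_{\nu'}[X_aX_bX_r]\ge2\pi-6\varepsilon\Delta$. Thus

$$
D[Y_aY_b]\le-(1-9\varepsilon)\Delta. \tag{8}
$$

**Amplification.** Put $S_k=\sum_{v\in A_k}Y_v$ and $Z_k=Y_{t_k}$. The following inequalities hold at every point of $\{0,1\}^K$, for $1\le k<n$:

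$$
\begin{aligned}
Z_1\mathbf 1\{S_0>0\}&\ge Z_1S_0-Y_aY_b,\\
Z_k\mathbf 1\{S_{k-1}>0\}+Z_k\mathbf 1\{S_k>0\}&\le Z_k+S_{k-1}S_k,\\
(3Z_k+Z_{k+1})\mathbf 1\{S_k>0\}&\ge(2Z_k+Z_{k+1})S_k-\tbinom{S_k}2-2Z_kZ_{k+1}.
\end{aligned}
$$

The first two are immediate, as is the third when $S_k=0$. When $S_k>0$, the slack in the third is $j(j-1)/2\ge0$, for the integer $j=S_k-2Z_k-Z_{k+1}$.

All three are equalities on the support of $\nu$. Indeed, a supported outcome has all $Y_v=0$, or has only $Z_n=1$, or has exactly one nonzero $S_k$, equal to $2$, together with exactly one adjacent link arm. We may therefore apply $D$ to both sides of each inequality.

Define $x_k=D[Z_k\mathbf 1\{S_{k-1}>0\}]$ and $y_k=D[Z_k\mathbf 1\{S_k>0\}]$. Each right-hand side is a combination of boundedly many monomials, controlled by (5), (7) and (8). We obtain

$$
x_1\ge c_1-O(\varepsilon c_1),\qquad x_k+y_k\le O(\varepsilon c_k),\qquad3y_k+x_{k+1}\ge-O(\varepsilon c_k).
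$$

Thus $x_{k+1}/c_{k+1}\ge x_k/c_k-O(\varepsilon)$. For small enough $\varepsilon_0$, this gives $x_n\ge c_n/2$ and hence

$$
D[Z_n\mathbf 1\{S_{n-1}=0\}]=D[Z_n]-x_n\le-c_n/4.
$$

The event $\{Z_n=1,S_{n-1}=0\}$ has $\nu$-probability $c_n$ and is determined by the five-arm set. By Lemma 2(a), that set has divergence at least $c_n/72=1/7200$. This contradicts $I_\alpha(\nu')<1$, so the design is valid. ∎

### C.2 Proof of Theorem 4

Let $\alpha$ be a valid CSB design of cost at most $C$, where $C\ge1$. Set $\Lambda=2\cdot10^4M^3C^2\log(16C)$. We construct a valid MP-MAB design of cost at most $8C+10M\Lambda^M$. Letting $C$ decrease to $\max\{1,C_{\rm CSB}\}$ then proves the theorem.

**Step 1: Separate the gaps.** One of the $M+1$ intervals $(\mu^\star\Lambda^{-j-1},\mu^\star\Lambda^{-j}]$, $0\le j\le M$, contains no gap $\Delta_i$. Take the smallest such $j$ and write the interval as $(s,\Lambda s]$. Call an arm $i>m$ *near* if $\Delta_i\le s$, and *far* otherwise. Far arms have $\Delta_i>\mu^\star\Lambda^{-M}$. If a near arm exists, then $j<M$, so $\mu^\star\le\Lambda^Ms$.

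Call a set *cheap* if it has size $m$ and contains no far arm, and *expensive* otherwise. By (1), expensive sets have regret at least $\Lambda s$. Their total $\alpha$-weight is therefore at most $C/(\Lambda s)$. Split $I_\alpha=I^{\rm ch}+I^{\rm ex}$ accordingly.

Let $\beta$ put weight $8\alpha_L$ on each cheap set, and an additional weight $10\Lambda^M/\Delta_l$ on the swap set of each $l>m$. Its cost is as claimed. Suppose that an alternative $\nu'$, with $\mu'_i\le\mu^\star$, has $I_\beta(\nu')<1$. Then $I^{\rm ch}(\nu')<1/8$. By Lemma 2(a), the shifts $e_l=|\mu'_l-\mu_l|$ satisfy

$$
\frac{e_l^2}{4\mu_l+2e_l}<\frac{\Delta_l}{10\Lambda^M}.
$$

Since $e_i\ge\Delta_i$, this gives $10\Lambda^M<4\mu^\star/\Delta_i+6$, so $i$ is near. Every near arm $l$ has $\mu_l\le2\mu^\star\le2\Lambda^Ms$, whence $e_l^2<0.8s\Delta_l+0.2e_l\Delta_l$. Therefore

$$
e_l\le\sqrt{s\Delta_l}\qquad\text{for every near arm }l. \tag{9}
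$$

**Step 2: Make the alternative close to $\nu$.** Couple $X\sim\nu$ and $X'\sim\nu'$ so that they agree on $L^\star$. Overwrite the far coordinates of $X'$ by those of $X$, and again call its law $\nu'$. No cheap marginal or near mean changes.

Let $l$ be near, and let $E\subseteq\{X_l=1,X'_l=0\}$ have probability $\tau\ge2\Delta_l$. On $E$, replace $X$ by $X'$ with probability $\lambda=\Delta_l/\tau\le1/2$. The resulting law $\nu^E$ gives arm $l$ mean $\mu^\star$. It is an alternative and satisfies $\nu^E\ge\nu/2$. We claim that

$$
\mathrm{KL}(\nu_L\|\nu^E_L)\le\min\Big\{2\Delta_l,\ \frac{10\Delta_l^2}\tau+2\,\mathrm{KL}(\nu_L\|\nu'_L)\Big\}. \tag{10}
$$

To prove this, write $p=\nu_L$ and $p'=\nu'_L$. Let $u\le p$ and $v\le p'$ be the laws of $X_L$ and $X'_L$ restricted to $E$, each of mass $\tau$. Then $\nu^E_L=p+\lambda(v-u)\ge p/2+\lambda v$. By Lemma 2(b), the divergence is at most $\sum\lambda^2(v-u)^2/(p/2+\lambda v)$. Each summand is at most:

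- $2\lambda^2u\le\lambda u$, if $v\le u$;
- $\min\{\lambda v,8\lambda^2v\}$, if $u<v\le4p$;
- $\lambda v\le p'/2\le2(\sqrt{p'}-\sqrt p)^2$, if $v>4p$.

Summing proves both bounds in (10).

Now put $\kappa=16M^2$. Take $E$ to be the event that $X_l=1$, $X'_l=0$, and no arm with gap at most $\Delta_l/\kappa$ changes. Only sets containing an arm with gap above $\Delta_l/\kappa$ can distinguish $\nu^E$ from $\nu$. Their total weight is at most $\kappa C/\Delta_l$. If $\tau\ge2\Delta_l$, validity of $\alpha$ and (10) give

$$
1\le I_\alpha(\nu^E)\le\frac{10\kappa C\Delta_l}\tau+\frac14+\frac{2C}\Lambda.
$$

As $2C/\Lambda\le1/4$, we conclude that

$$
\tau\le20\kappa C\Delta_l. \tag{11}
$$

This also holds trivially when $\tau<2\Delta_l$.

For $0<\sigma\le s$, let $F(\sigma)$ be the probability that some arm with gap at most $\sigma$ changes. By (11), arm $l$ changes from $1$ to $0$ with probability at most $F(\Delta_l/\kappa)+20\kappa C\Delta_l$. By (9), the probability of the opposite change exceeds this bound by at most $\sqrt{s\Delta_l}$. A union bound yields

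$$
F(\sigma)\le2MF(\sigma/\kappa)+41M\kappa C\sqrt{s\sigma}.
$$

The quantity $\Gamma=\sup_{0<\sigma\le s}F(\sigma)/\sqrt{s\sigma}$ is finite, because $F$ vanishes near zero. It satisfies $\Gamma\le\Gamma/2+41M\kappa C$. Hence

$$
\mathrm{TV}(\nu,\nu')\le F(s)\le1312M^3Cs.
$$

**Step 3: Contradict validity.** Put $\nu''=(1-\eta)\nu'+\eta\nu^{(i)}$ with $\eta=1/(8C)$. This is an alternative. By (2), $I_\alpha(\nu^{(i)})\le2\Delta_i\sum_{L\ni i}\alpha_L\le2C$. Convexity then gives $I^{\rm ch}(\nu'')\le3/8$.

We also have $\nu''\ge\eta\nu/2$. Since $\mathrm{TV}(\nu,\nu^{(i)})\le\Delta_i\le s$, we have $\mathrm{TV}(\nu,\nu'')\le1312M^3Cs$. By Lemma 2(c),

$$
I^{\rm ex}(\nu'')\le\frac C{\Lambda s}\cdot2\log(16C)\cdot1312M^3Cs\le\frac14.
$$

Thus $I_\alpha(\nu'')<1$, a contradiction. So $\beta$ is valid. ∎

### C.3 Proof of Theorem 2

Let $M=1$, and repeat Appendix C.2 with $\Lambda=2\cdot10^4C^2$. Steps 1 and 2 used only $\Lambda\ge8C$. Now only arm $i=K$ can change. The event $E=\{X_i=1,X'_i=0\}$ has probability $\tau\le320C\Delta_i$ by (11). As the mean of arm $i$ decreases, $\mathrm{TV}(\nu,\nu')\le2\tau$.

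If $\tau<2\Delta_i$, use the law $\nu''$ of Step 3. It satisfies $I^{\rm ch}(\nu'')\le3/8$ and $\mathrm{TV}(\nu,\nu'')\le4s$. Hence $I^{\rm ex}(\nu'')\le8C\log(16C)/\Lambda\le1/4$.

If $\tau\ge2\Delta_i$, use the alternative $\nu''=(1-\eta)\nu'+\eta\nu^E$ with $\eta=\tau/(640C\Delta_i)\le1/2$. The sets containing $i$ have total weight at most $C/\Delta_i$. By (10) and convexity,

$$
I^{\rm ch}(\nu'')\le\frac18+\eta\Big(\frac{10C\Delta_i}\tau+\frac14\Big)\le\frac38.
$$

Moreover, $\nu''\ge\eta\nu/2$ and $\mathrm{TV}(\nu,\nu'')\le2\tau$. By Lemma 2(c),

$$
I^{\rm ex}(\nu'')\le\frac C{\Lambda s}\cdot4\tau\log\frac2\eta\le\frac{2560C^2}\Lambda\,\eta\log\frac2\eta\le\frac14.
$$

Both cases contradict the validity of $\alpha$. Therefore $C_{\rm MP}\le8C+10\Lambda=O(C^2)$. ∎
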